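# Removing Look-Ahead from Online Meta-Learning when Each Task Is Shuffled

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional meta-learning handles heterogeneous tasks through side information, which is often computed from the task's own inputs. An online method of this kind must *look ahead*: it reads all the inputs of a task before making its first prediction. We study the cost of giving this up, for convex Lipschitz losses and bounded comparators. The $T$ tasks and the losses are adversarial, but the $n$ datapoints of each task arrive in uniformly random order.

We convert arbitrary look-ahead meta-learners into one that sees each input only when it has to predict. Let $W_m$ be the minimax regret when $m$ random points of each task are shown in advance and only these are scored. For every comparator class, even one that depends on the inputs, the minimax regret $V$ without look-ahead satisfies

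$$\max_{m\le n}W_m\ \le\ V\ \le\ C\sum_{m=1}^n\frac{W_m}{m},$$

where $C$ is universal. Both ends are attained up to constants. For every class of predictor sequences fixed in advance, look-ahead is worth only a constant factor. For unit-norm linear conditioning on the mean of bounded input features, the worst-case regret rises from order $\sqrt{nT}$ to order $\sqrt{nT}+T\log n$. The general conversion is not computationally efficient, but the last rate is attained by an efficient parameter-free fine tuning method.

# Chapter 1. Introduction

## 1.1 Motivation

A single starting point is of little use when tasks come from several unrelated groups. Conditional meta-learning [6] therefore computes the starting point from side information about the task. Xia [17], building on [7], gave an online parameter-free method of this type. For arbitrary sequences of tasks, it learns a linear conditioning function at a cost of order $\sqrt{nT}$, up to logarithms.

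That guarantee requires the side information to be available when the task begins. In the cluster experiments of [17], however, the starting point is computed from the mean of the task's inputs. A recommender using this method would need to know every product a new customer will examine before serving that customer once. Two distinctions describe the difficulty.

**Look-Ahead vs Causal Methods.** A look-ahead method receives the inputs of the current task in advance. A causal method receives them one at a time.

**Fixed vs Input-Dependent Comparators.** A classical comparator predicts from the current input. A comparator that conditions on the task's inputs also uses datapoints that a causal method has not yet seen.

We ask whether the benefits of meta-learning survive when the method has to be causal. If the order within a task is adversarial, they can vanish entirely (Theorem 5.2). We show that shuffling each task preserves them up to at most a logarithmic factor, whatever the relation between the tasks.

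## 1.2 Related Work & Contributions

Online meta-learning guarantees such as [7, 9, 17] either use no side information or receive it before the task. The transductive online learning literature [3, 4] gives the learner all inputs in advance. Raman and Tewari [15] replace these inputs by forecasts, and their bounds depend on the quality of the forecasts.

The closest work concerns a single stream of random inputs with adversarial labels, which corresponds to $T=1$. Lazaric and Munos [10] obtain regret $O(\sqrt{dn\log n})$ for VC dimension $d$. Rakhlin, Sridharan and Tewari [14] obtain the Rademacher complexity when the input law is known. Wu, Heidari, Grama and Szpankowski [16] treat unknown and exchangeable laws by covering arguments that carry logarithmic factors. These bounds concern a fixed class. Applying them separately to each task discards all transfer, and applying them to the whole sequence requires a randomness that adversarial tasks lack.

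Our contributions, all for convex Lipschitz losses and bounded comparators, are the following.

1. **A general conversion (Theorem 4.3 and Corollary 4.4).** If each task is shuffled, look-ahead can be removed from any family of meta-learners, with the bound stated in the abstract. Tasks may be chosen adaptively and the comparator may be chosen in hindsight.
2. **The minimax regret of every fixed class (Corollary 4.5).** For shuffled tasks and any fixed set of predictor sequences, we determine the causal minimax regret up to a universal constant.
3. **Exchangeable tasks (Theorem 4.6).** If the tasks and their targets are exchangeable too, one can also remove look-ahead at future tasks. Ordinary multi-task Rademacher bounds then give causal regret bounds against these targets.
4. **The mean feature map (Chapter 5).** For the conditioning functions of [17], we give an efficient causal method and matching lower bounds.

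Several ingredients come from earlier work. Proposition 3.1 is an exact, penalized form of the Cauchy leave-one-out estimate of Liu and Zadik [11, Lemmas 3.3 and 3.6], whose Gaussian predecessors are [13, 18]. We use experts that invent their own labels [1], the Prod update [2], online chaining [8], sums of learners sharing a subgradient [5, 17], and a reverse martingale argument as in [16]. The main new step is a simulation. We dominate the regret on a shuffled task, for all comparators at once, by the regrets of look-ahead methods on synthetic tasks. This domination can be summed over any sequence of tasks.

## 1.3 Outline

Chapter 2 defines the games and Chapter 3 collects two tools. Chapter 4 develops the conversion. Chapter 5 treats the mean feature map, and Chapter 6 concludes. Complete proofs are in the appendices.

# Part I. Background

# Chapter 2. Look-Ahead Framework

## 2.1 Preliminaries

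Inputs lie in an arbitrary set $\mathcal X$. An input may include any task descriptor that is available from the start. Write $[n]=\{1,\dots,n\}$. For $t=1,\dots,T$, the **causal game** proceeds as follows.

1. The adversary chooses a list $X_t=(x_{t,a})_{a\in[n]}$. We call the indices $a$ *items*.
2. A uniform permutation $\sigma_t$ of $[n]$ is drawn, independently of everything so far.
3. The adversary, knowing $\sigma_t$, chooses losses $\ell_{t,a}:\mathbb R\to\mathbb R$.
4. In round $j=1,\dots,n$, with $a=\sigma_t(j)$, the learner sees $x_{t,a}$, predicts $\hat y_{t,a}\in\mathbb R$, and then sees $\ell_{t,a}$.

The learner does not see the item names. Learners are deterministic. The adversary may use the whole past and may randomize among finitely many choices at each step, so all expectations over plays are finite sums.

A comparator is an array $v=(v_{t,a})$ of predictions, and

$$\mathrm{Reg}(v)=\sum_{t=1}^T\sum_{a=1}^n\big[\ell_{t,a}(\hat y_{t,a})-\ell_{t,a}(v_{t,a})\big].$$

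**Assumption 1** (Lipschitz Losses and Bounded Comparators). *All losses are convex and 1-Lipschitz, and $|v_{t,a}|\le D$ for a known $D$.*

The constants in Chapter 4 do not depend on $D$. A *sign loss* is a loss $y\mapsto-\epsilon y$ with $\epsilon\in\{\pm1\}$.

A *comparator class* is any rule assigning a nonempty set $\mathcal K(X_1,\dots,X_T)$ of arrays to the input lists. For example, a family $\mathcal T$ of conditioning functions gives the arrays $v_{t,a}=\langle x_{t,a},\tau(X_t)\rangle$ with $\tau\in\mathcal T$. The causal minimax regret is

$$V=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\sup_{v\in\mathcal K}\mathrm{Reg}(v).$$

We write $\lesssim$ and $\asymp$ for inequalities and equivalences up to universal constants.

## 2.2 Look-Ahead Games

For $m\in[n]$, **game $m$** differs in two ways. The first $m$ inputs of each permuted list are shown before the task starts. Only these $m$ rounds carry losses and count towards the regret. The remaining inputs are shown once the $m$ rounds are over.

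Let $W_m$ be the minimax regret of game $m$ for the same class $\mathcal K$. Game $n$ gives the learner the information used in the cluster experiments of [17].

# Chapter 3. Basic Tools

## 3.1 Regret as a Leave-One-Out Error

Let $S$ be a finite set. Call $c_S:\{\pm1\}^S\to\mathbb R$ *centred* if its average is zero, and define

$$B_S(v)=\max_{\epsilon\in\{\pm1\}^S}\Big[\sum_{a\in S}\epsilon_av_a-c_S(\epsilon)\Big]\ \ge\ 0. \tag{3.1}$$

The main example is $c_S(\epsilon)=\sum_a\epsilon_a\hat y_a$, where $\hat y_a$ are the predictions of an online method facing sign losses. This function is centred because each prediction precedes its sign. In this case $B_S(v)$ is the method's worst regret against $v$ over sign losses.

For $a\in S$ and $y\in\mathbb R^S$, put

$$B_a^\pm(y)=\max_{\epsilon:\,\epsilon_a=\pm1}\Big[\sum_{b\ne a}\epsilon_by_b-c_S(\epsilon)\Big],\qquad p_a^S(y)=\frac{B_a^-(y)-B_a^+(y)}2. \tag{3.2}$$

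The function $p_a^S$ is continuous and does not depend on $y_a$. We view it as a prediction for item $a$ from the labels of the other items.

**Proposition 3.1** (Leave-One-Out Identity, Adaptation of [11]). *Let $c_S$ be centred and let $\xi$ have independent standard Cauchy coordinates. For every $v\in\mathbb R^S$,*

$$\sum_{a\in S}\int_0^\infty\mathbb E\log\Big(1+\frac{(p_a^S(v+r\xi)-v_a)^2}{r^2}\Big)\,dr=\pi B_S(v).$$

*Proof Sketch.* Differentiate $B_S(v+r\xi)-r\|\xi\|_1$ in $r$ and integrate out one coordinate of $\xi$ at a time. See Appendix A.1. □

## 3.2 Coin Betting Algorithm

The next tool is used only in Chapter 5. It is a fixed-horizon form of coin betting [12]. The algorithm $\mathrm{CB}(N,u_0)$ starts with wealth $u_0>0$ and receives at most $N$ Euclidean vectors with $\|g_i\|\le1$. With $G_i=g_1+\dots+g_i$, it sets

$$w_i=-\frac{u_{i-1}G_{i-1}}{2(N+i)},\qquad u_i=u_{i-1}-\langle g_i,w_i\rangle.$$

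Let $\Lambda(z)=z\sqrt{\log(1+6z)}$.

**Proposition 3.2** (Linear Regret Bound for Coin Betting). *For every $w$,*

$$\sum_i\langle g_i,w_i-w\rangle\le u_0\Big[1+4\Lambda\big(\|w\|\sqrt N/u_0\big)\Big].$$

A proof is included in Appendix A.2.

# Part II. Our Methods

# Chapter 4. Causal Meta-Learning for a Heterogeneous Sequence

## 4.1 Within-Task Algorithm

Proposition 3.1 gives predictors that work well when fed noisy copies of the comparator. The actual losses need not provide such labels. We therefore generate labels synthetically and use the actual subgradients to reweight them.

Consider $N$ rounds. At the start of round $j$, the learner obtains a continuous function $p_j:\mathbb R^{j-1}\to\mathbb R$, which we call a *probe*.

Given $\delta>0$, choose $R>D$ and an integer $k_*\ge1$ with $N(D^2/R+2R\,2^{-k_*})\le\delta$. Let $\kappa$ have density $1/(\kappa\log2)$ on $[1,2]$, and put $r_k=\kappa R2^{-k}$. Sums over $k$ run from $1$ to $k_*$.

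For fixed $\kappa$ and an array of synthetic labels $Y=(Y_j^k)$, define $h_{0,j}=0$ and

$$\Delta_{k,j}=\mathrm{Proj}_{[-3r_k,3r_k]}\big(p_j(Y^k_{<j})-h_{k-1,j}\big),\qquad h_{k,j}=h_{k-1,j}+\Delta_{k,j}. \tag{4.1}$$

Using independent standard Cauchy variables $\xi_j^k$, define two laws of $Y$:

$$Q:\ Y_j^k=h_{k,j}+r_k\xi_j^k,\qquad\qquad P_v:\ Y_j^k=v_j+r_k\xi_j^k.$$

The learner uses only $Q$, which is generated round by round.

> **Algorithm 1** Within-Task Aggregation
>
> **Initialize** $\omega_{k,0}(Y)=1$ for every $\kappa$ and $k$
>
> **For** $j=1,\dots,N$
> - Receive the probe $p_j$
> - Define $b_{k,j}=\mathbb E_Q[\omega_{k,j-1}\Delta_{k,j}]\,/\,\mathbb E_Q[\omega_{k,j-1}]$
> - Predict $\hat y_j=\mathbb E_\kappa\sum_kb_{k,j}$ and receive $g_j\in\partial\ell_j(\hat y_j)$
> - Update $\omega_{k,j}=\omega_{k,j-1}\big(1-g_j\Delta_{k,j}/(6r_k)\big)$

For fixed $\kappa$, let

$$d_k(y,y')=\min\Big\{1,\frac{(y-y')^2}{r_k^2}\Big\},\qquad \mathcal E(v)=\sum_kr_k\sum_j\mathbb E_{P_v}\,d_k\big(p_j(Y^k_{<j}),v_j\big).$$

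Let $\mathrm{KL}_k(v)$ be the relative entropy of $P_v$ with respect to $Q$, both restricted to $(Y^1,\dots,Y^k)$.

**Proposition 4.1** (Single-Task Regret Bound for Algorithm 1). *For all $g\in[-1,1]^N$ and $v\in[-D,D]^N$,*

$$\sum_jg_j(\hat y_j-v_j)\le131\,\mathbb E_\kappa\mathcal E(v)+\delta. \tag{4.2}$$

*Moreover, for every $\kappa$,*

$$\sum_kr_k\mathrm{KL}_k(v)\le20\,\mathcal E(v). \tag{4.3}$$

*Proof Sketch.* Each scale runs Prod on the increments (4.1). Because of the projection, the probe errors control the approximation error, the squared increments and the relative entropies. See Appendix B.1. □

Our probes will be the functions (3.2). Their errors are

$$\mathrm{err}_a^S(v)=\sum_kr_k\,\mathbb E_{P_v}\,d_k\big(p_a^S(Y^k),v_a\big).$$

For every $F\ge0$ we have $\mathbb E_\kappa\sum_kr_kF(r_k)\le\frac1{\log2}\int_0^\infty F(r)\,dr$. Also $\min\{1,z\}\le\log(1+z)/\log2$ for $z\ge0$. Proposition 3.1 therefore gives

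$$\mathbb E_\kappa\sum_{a\in S}\mathrm{err}_a^S(v)\le\frac{\pi}{\log^22}B_S(v)\le7B_S(v). \tag{4.4}$$

## 4.2 The advantage of a random order

In a shuffled task, the current item is a uniform element of any window of recent items. For a fixed comparator, (4.4) then controls its expected probe error. To pass from one task to many, we need a bound for all comparators simultaneously.

For a round $j$ with $2^q\le j<2^{q+1}$, define the window

$$I_j=\{\lceil2^{q-1}\rceil,\dots,j\}.$$

Since $2^{q-1}<|I_j|\le3\cdot2^{q-1}$, at most two windows have any given size. For each $m\in[n]$, fix two $m$-element sets $J_m,J'_m\subseteq[n]$ such that every window of size $m$ is one of them. For a permutation $\sigma$, let $\nu_m^\sigma$ choose, each with probability $1/3$, the set $\sigma(J_m)$, the set $\sigma(J'_m)$, or a uniform $m$-element subset of $[n]$.

**Proposition 4.2** (Simultaneous Regret Bound for a Shuffled Task). *Fix centred functions $c_S$ for all nonempty $S\subseteq[n]$. Present the items in order $\sigma$, and run Algorithm 1 with the probes $p_{\sigma(j)}^{\sigma(I_j)}$. There is a function $\zeta(\sigma)$, with $\mathbb E\zeta\le\delta$ for uniform $\sigma$, such that for all $\sigma$, all $g\in[-1,1]^n$ and all $v\in[-D,D]^n$,*

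$$\sum_ag_a(\hat y_a-v_a)\le\sum_{m=1}^n\frac Cm\,\mathbb E_{S\sim\nu_m^\sigma}B_S(v)+\zeta(\sigma).$$

*One may take $C=10^6$.*

*Proof Sketch.* Compare the probes with those of a second, independent order. A reverse martingale gives an exponential inequality for their disagreement. By (4.3), a change of measure transfers this inequality to every $P_v$. See Appendix B.2. □

We have not tried to optimize $C$.

## 4.3 Transferring knowledge across tasks

Let $A_m$ be any method for game $m$. Its current state supplies the functions $c_S$ for sets of size $m$. The difficulty is to update that state. The signs that maximize (3.1) depend on the comparator, which the learner does not know.

Since Proposition 4.2 holds for all comparators at once, the minimax theorem provides random signs that work for all of them. We feed these signs to $A_m$.

> **Algorithm 2** Causal Meta-Learner
>
> **Input** methods $A_1,\dots,A_n$, the bound $D$, and $\delta>0$
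>
> **Initialize** for each $m$ a law $\Pi_m$ on histories of game $m$, concentrated on the empty history
>
> **For** $t=1,\dots,T$
>
> 1. For $|S|=m$, define $c_S(\epsilon)$ as the expectation of $\sum_{a\in S}\epsilon_a\hat y_a^{A_m}$. Here $A_m$ continues a history drawn from $\Pi_m$, is shown the inputs of $S$ in uniform order, and faces the sign losses $\epsilon$.
> 2. Play the task as in Proposition 4.2, with $\delta2^{-t}$ in place of $\delta$.
> 3. Choose laws $q_S$ on $\{\pm1\}^S$ that minimize
> $$\max_{v\in[-D,D]^n}\Big\{\sum_ag_a(\hat y_a-v_a)-\sum_m\frac Cm\,\mathbb E_{S\sim\nu_m^{\sigma_t}}\mathbb E_{\epsilon\sim q_S}\Big[\sum_{a\in S}\epsilon_av_a-c_S(\epsilon)\Big]\Big\}.$$
> 4. Extend $\Pi_m$ by an independent synthetic task: draw $S\sim\nu_m^{\sigma_t}$, then independently draw $\epsilon\sim q_S$ and a uniform ordering of $X_t$ with $S$ in the first $m$ positions.

The method is causal. Round $j$ needs only $c_{\sigma_t(I_j)}$, which involves inputs already seen. Steps 3 and 4 take place after the task. Throughout, the learner can refer to items by their arrival positions.

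**Theorem 4.3** (Across-Tasks Regret Bound for Algorithm 2). *Let Assumption 1 hold and fix any adversary in the causal game. On the same probability space there are adversaries for games $1,\dots,n$, which present the same lists $X_1,\dots,X_T$ and use only sign losses, with the following property. For every comparator $v$, possibly chosen as a function of the whole causal play,*

$$\mathbb E\,\mathrm{Reg}(v)\le C\sum_{m=1}^n\frac{\mathbb E\,\mathrm{Reg}_{A_m}(v)}m+\delta.$$

*Proof Sketch.* The minimum in Step 3 is at most $\zeta$. Summing over tasks produces the regrets of the $A_m$ on the histories built in Step 4. These histories are legal plays of the look-ahead games. See Appendix B.3. □

The theorem makes no assumption on how the $A_m$ work or on the relation between tasks that they exploit. It implies the minimax comparison stated in the abstract.

**Corollary 4.4** (The Price of Causality). *Under Assumption 1, every comparator class satisfies*

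$$\max_{m\le n}W_m\le V\le C\sum_{m=1}^n\frac{W_m}m\le C(1+\log n)\max_{m\le n}W_m.$$

*Proof.* A causal method can play game $m$ by treating the unscored rounds as having zero loss. This proves the first inequality. For the second, apply Theorem 4.3 to nearly minimax methods $A_m$ and to a nearly maximizing $v\in\mathcal K$, and let the slacks tend to zero. □

Now fix a nonempty set $\mathcal H$ of sequences $(f_1,\dots,f_T)$ of functions $\mathcal X\to[-D,D]$, and let $\mathcal K$ consist of the arrays $(f_t(x_{t,a}))$. This covers shared starting points, clusters, shared nonlinear representations and conditioning on external descriptors. Define

$$\mathfrak R_m=\sup_{X_1\in\mathcal X^m}\mathbb E_{\epsilon_1}\cdots\sup_{X_T\in\mathcal X^m}\mathbb E_{\epsilon_T}\ \sup_{f\in\mathcal H}\sum_{t=1}^T\sum_{a=1}^m\epsilon_{t,a}f_t(x_{t,a}),$$

where each $\epsilon_t$ is uniform on $\{\pm1\}^m$.

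**Corollary 4.5** (Minimax Regret of a Fixed Class). *Under Assumption 1, every such $\mathcal H$ satisfies*

$$\mathfrak R_n\le W_n\le V\le4C\,\mathfrak R_n.$$

*Proof Sketch.* Cover's strategy [4] has regret at most $\mathfrak R_m$ against sign losses, and repeating inputs shows that $\mathfrak R_m\le2\sqrt{m/n}\,\mathfrak R_n$. See Appendix B.4. □

## 4.4 Statistical Setting

When the tasks are also random, we can compete with methods that see the inputs of all tasks beforehand. In this section, inputs and targets form a random $T\times n$ array $(x_{t,i},v_{t,i})$, and the inputs are presented row by row. We assume that its law is invariant under permutations of the rows and under permutations of the columns. This holds for i.i.d. tasks with conditionally i.i.d. inputs, when $v_{t,i}$ is the prediction of the target of task $t$ at $x_{t,i}$.

Let $A_{t,i}$ be any measurable method for $t\times i$ arrays that sees all their inputs in advance. Let $\mathcal B_{t,i}$ be its worst regret against $v$, over sign losses, on the top-left $t\times i$ block.

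**Theorem 4.6** (Regret Bound for Exchangeable Tasks). *Let Assumption 1 hold and let $\delta>0$. There is a causal method, which does not use the law of the array, such that*

$$\mathbb E\,\mathrm{Reg}(v)\le917\sum_{t=1}^T\sum_{i=1}^n\frac{\mathbb E\,\mathcal B_{t,i}}{ti}+\delta.$$

*The losses may depend on the entire array.*

*Proof Sketch.* In round $(t,i)$, use the leave-one-out probe of the block $[t]\times[i]$. All cells of this block have the same expected error. See Appendix B.5. □

Cover's strategy makes $\mathcal B_{t,i}$ at most the unnormalized empirical Rademacher complexity of any known class containing the targets. The regret is thus bounded by a constant times the sum of the usual multi-task generalization bounds over all sample sizes.

For example, let inputs lie in the unit ball and let tasks carry descriptors $s_t$. Suppose that the bounded linear targets satisfy $\|w_t-\tau(s_t)\|\le\rho$ for a known $\rho$ and some $\tau\in\mathcal T$. If the predictors $\langle x,\tau(s)\rangle$ have expected Rademacher complexity at most $\Gamma\sqrt{ti}$ on each block, then

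$$\mathbb E\,\mathrm{Reg}(v)\lesssim\rho T\sqrt n+\Gamma\sqrt{nT}+\delta.$$

This has the form of the aggressive bound of [17], but $\mathcal T$ need not be linear or have small sequential complexity. Unlike in Theorem 4.3, the comparator here has to be part of the exchangeable array.

# Chapter 5. The Mean Feature Map

We return to the conditioning functions of [17]. Let $\|x\|\le1$ and $\|\phi(x)\|\le1$, and let

$$\tau(X)=M\Phi(X),\qquad\Phi(X)=\frac1n\sum_{a=1}^n\phi(x_a).$$

A shift vector can be included through a constant coordinate of $\phi$. Here the linear structure allows an efficient method: refresh the side information at doubling times and restart the fine tuning.

> **Algorithm 3** Causal Parameter-Free Fine Tuning
>
> **Initialize** a matrix-valued copy of $\mathrm{CB}(nT,\sqrt{nT})$, with iterate $\hat M$
>
> **For** each task $t$ and each block of rounds $2^q\le j<2^{q+1}$, $j\le n$
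> - Let $\Phi_{t,q}$ be the mean of $\phi$ over the first $2^q$ inputs
> - Start a vector-valued copy of $\mathrm{CB}(2^q,1)$, with iterate $\hat w$
> - In each round, predict $\hat y=\langle x,\hat M\Phi_{t,q}+\hat w\rangle$ and take $g\in\partial\ell(\hat y)$
> - After each round, send $gx\Phi_{t,q}^\top$ to the matrix copy and $gx$ to the vector copy

**Proposition 5.1** (Across-Tasks Regret Bound for Algorithm 3). *Consider the causal game with convex 1-Lipschitz losses, and let $\beta\ge0$. For any $M$ with $\|M\|_F\le\beta$ and any $(w_t)$, both possibly chosen in hindsight, the regret against $v_{t,a}=\langle x_{t,a},w_t\rangle$ satisfies*

$$\mathbb E\,\mathrm{Reg}(v)\lesssim\sum_{t=1}^T\mathbb E\,\Lambda\big(\sqrt n\,\|w_t-M\Phi(X_t)\|\big)+\big(1+\Lambda(\beta)\big)\big(\sqrt{nT}+T\log2n\big).$$

*Proof Sketch.* A block of length $2^q$ uses side information with error of order $2^{-q/2}$. Fine tuning corrects this error at constant expected cost per block. See Appendix C.1. □

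**Theorem 5.2** (Minimax Rates for the Mean Feature Map). *Let $n\ge2$ and let $\mathcal K$ consist of the arrays $\langle x_{t,a},M\Phi(X_t)\rangle$ with $\|M\|_F\le1$. For convex 1-Lipschitz losses, the minimax regret has the following orders.*

| Protocol | Minimax regret |
|---|---|
| Look-ahead (game $n$) | $\sqrt{nT}$ |
| Causal, each task shuffled | $\sqrt{nT}+T\log n$ |
| Causal, adversarial order within tasks | $T\sqrt n$ |

*The upper bounds hold in every dimension and for every $\phi$ as above. The lower bounds hold for $\mathcal X=\{\pm1\}$ and $\phi(x)=x$. In addition, $W_m\lesssim\sqrt{mT}+T$ for every $m$.*

*Proof Sketch.* For the logarithmic lower bound, give each task a hidden mean. The comparator estimates it from $n$ inputs, whereas a causal learner has only $2j-1$ observations in round $j$. See Appendix C.2. □

For $T\ge n$, this example has $\max_mW_m\lesssim T$ and $V\asymp T\log n$. The logarithm in Corollary 4.4 is therefore necessary. The last row of the table is the cost of learning each task independently, so some assumption on the order is necessary as well.

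# Part III. Conclusions

# Chapter 6. Conclusions

For convex Lipschitz losses, bounded comparators and shuffled tasks, the look-ahead games determine the causal minimax regret up to a factor of order $\log n$. For fixed classes they determine it up to a constant. Conditioning on a task's own inputs can force the logarithm, already for the mean feature map.

The general conversion uses high-dimensional integrals and exponentially many synthetic histories, and its predictions need not come from the comparator class. We leave open whether it can be made efficient when the look-ahead methods are efficient.

# Appendix A. Proofs of the statements in Chapter 3

## A.1 Proof of Proposition 3.1

Fix $\xi$ with nonzero coordinates and set

$$\psi(r)=B_S(v+r\xi)-r\|\xi\|_1=\max_\epsilon\Big[\langle\epsilon,v\rangle-c_S(\epsilon)-2r\sum_a|\xi_a|\,\mathbf 1\{\epsilon_a\ne\operatorname{sgn}\xi_a\}\Big].$$

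This function is piecewise linear and nonincreasing, with $\psi(0)=B_S(v)$. For large $r$ it equals $\langle\operatorname{sgn}\xi,v\rangle-c_S(\operatorname{sgn}\xi)$, which has mean zero. By Tonelli's theorem,

$$B_S(v)=\int_0^\infty\mathbb E[-\psi'(r)]\,dr.$$

Fix $r>0$ and let $y=v+r\xi$. For each $a$,

$$B_S(y)=\max\{y_a+B_a^+(y),\,-y_a+B_a^-(y)\}.$$

Since $p_a^S(y)$ does not depend on $\xi_a$, almost surely $y_a\ne p_a^S(y)$ for all $a$. The maximizer in (3.1) is then unique, and $\epsilon_a=\operatorname{sgn}(y_a-p_a^S(y))$.

This sign differs from $\operatorname{sgn}\xi_a$ exactly when $\xi_a$ lies between $0$ and $z_a=(p_a^S(y)-v_a)/r$. Conditioning on the other coordinates gives

$$\mathbb E[-\psi'(r)]=\sum_a\mathbb E\int_0^{|z_a|}\frac{2z\,dz}{\pi(1+z^2)}=\frac1\pi\sum_a\mathbb E\log(1+z_a^2).\qquad\square$$

## A.2 Proof of Proposition 3.2

Pad the sequence with zeros to length $N$. Put $a_i=2(N+i)$ and $z_i=\langle g_i,G_{i-1}\rangle/a_i$. Then $|z_i|\le1/2$ and $u_i=u_{i-1}(1+z_i)$. Moreover,

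$$\frac{\|G_i\|^2}{2a_i}-\frac{\|G_{i-1}\|^2}{2a_{i-1}}=z_i+\frac{\|g_i\|^2}{2a_i}-\frac{\|G_{i-1}\|^2}{a_ia_{i-1}}\le z_i-z_i^2+\frac1{4N}\le\log(1+z_i)+\frac1{4N}.$$

Let $y=\|G_N\|/\sqrt{8N}$ and $\gamma=\|w\|\sqrt{8N}/u_0$. Summing over $i$ gives $u_N\ge\frac12u_0e^{y^2}$. The regret is therefore

$$u_0-u_N-\langle G_N,w\rangle\le u_0\big(1+\gamma y-\tfrac12e^{y^2}\big).$$

If $\gamma y\le\frac12e^{y^2}$, the claim follows. Otherwise, $y\le e^{y^2/2}$ implies $y^2\le2\log(2\gamma)$, and hence $\gamma y\le4\Lambda(\|w\|\sqrt N/u_0)$. □

# Appendix B. Proofs of the statements in Chapter 4

We use the change of measure inequality

$$\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F, \tag{B.1}$$

which holds for every bounded measurable $F$.

## B.1 Proof of Proposition 4.1

Fix $\kappa$.

**Pointwise estimates.** Fix $j$ and $Y$, and omit the index $j$. Put $p^0=0$, $p^k=p_j(Y^k_{<j})$ and $\eta=\sum_kr_kd_k(p^k,v)$. Note that $|p^0-v|<r_0$.

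Let $l$ be the first $k\ge1$ with $|p^k-v|\ge r_k$, and set $\rho=r_l$. If there is no such $k$, set $l=k_*+1$ and $\rho=0$. In both cases,

$$\sum_{1\le k<l}\frac{(p^k-v)^2}{r_k}+\rho\le\eta.$$

For $1\le k<l$ we have $|p^k-p^{k-1}|<3r_k$, so $h_k=p^k$ by induction. For $k\ge l$,

$$|h_k-v|\le r_{l-1}+3\sum_{k'\ge l}r_{k'}\le8\rho.$$

It follows that

$$|h_{k_*}-v|\le r_{k_*}+8\eta. \tag{B.2}$$

For $k<l$ we have $\Delta_k^2/r_k\le2(p^k-v)^2/r_k+4(p^{k-1}-v)^2/r_{k-1}$. For $k\ge l$ we have $\Delta_k^2/r_k\le9r_k$. Hence

$$\sum_k\frac{\Delta_k^2}{r_k}\le18\eta+\frac{4D^2}{r_0}. \tag{B.3}$$

Finally, use $\log(1+z)\le z$ for $k<l$. For $k\ge l$, use $\sum_{i\ge0}2^{-i}\log(1+32\cdot4^i)\le2\log132<10$. This gives

$$\sum_kr_k\log\Big(1+\frac{(h_k-v)^2}{2r_k^2}\Big)\le10\eta. \tag{B.4}$$

**Relative entropies.** For a standard Cauchy variable, $\mathbb E\frac1{1+\xi^2}=\frac12$ and $\mathbb E\frac\xi{1+\xi^2}=0$. By Jensen's inequality, the relative entropy between unit-scale Cauchy laws whose centres differ by $z$ is

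$$\mathbb E\log\frac{1+(\xi+z)^2}{1+\xi^2}\le\log(1+z^2/2).$$

The centre $h_{k,j}$ depends only on scales at most $k$ and rounds before $j$. The chain rule therefore yields

$$\mathrm{KL}_k(v)\le\sum_{k'\le k}\sum_j\mathbb E_{P_v}\log\Big(1+\frac{(h_{k',j}-v_j)^2}{2r_{k'}^2}\Big).$$

Multiply by $r_k$ and sum. Since $\sum_{k\ge k'}r_k\le2r_{k'}$, inequality (B.4) proves (4.3).

**Regret.** By the definition of $b_{k,j}$,

$$\mathbb E_Q\,\omega_{k,N}=\prod_j\Big(1-\frac{g_jb_{k,j}}{6r_k}\Big)\le\exp\Big(-\sum_j\frac{g_jb_{k,j}}{6r_k}\Big).$$

Apply (B.1) to $\log\omega_{k,N}$, which depends only on scales at most $k$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain

$$\sum_jg_jb_{k,j}\le\mathbb E_{P_v}\sum_j\Big[g_j\Delta_{k,j}+\frac{\Delta_{k,j}^2}{6r_k}\Big]+6r_k\mathrm{KL}_k(v).$$

Sum over $k$ and use $\sum_k\Delta_{k,j}=h_{k_*,j}$. By (B.2), (B.3) and (4.3),

$$\sum_jg_j\Big(\sum_kb_{k,j}-v_j\Big)\le(8+3+120)\,\mathcal E(v)+N\Big(r_{k_*}+\frac{D^2}{r_0}\Big).$$

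The last term is at most $\delta$. Averaging over $\kappa$ proves (4.2). □

## B.2 Proof of Proposition 4.2

Index synthetic labels by items. Then $P_v$ does not depend on the order, whereas $Q=Q^\sigma$ does. Fix $\kappa$, write $S_j=\sigma(I_j)$, and set

$$\mathcal E^\sigma(v)=\sum_j\mathrm{err}^{S_j}_{\sigma(j)}(v),\qquad\bar{\mathcal E}^\sigma(v)=\sum_j\frac1{|S_j|}\sum_{a\in S_j}\mathrm{err}_a^{S_j}(v).$$

The first quantity is $\mathcal E(v)$ of Proposition 4.1. Given $S_j$, the item $\sigma(j)$ is uniform on $S_j$. Thus, for each fixed $v$,

$$\mathbb E_\sigma\mathcal E^\sigma(v)=\mathbb E_\sigma\bar{\mathcal E}^\sigma(v). \tag{B.5}$$

**Windows.** Call the rounds $2^q\le j<2^{q+1}$ *epoch $q$*, and call the union of their windows its *span*. Epochs of the same parity have disjoint spans. Each epoch satisfies $\sum_j1/|I_j|\le2$. Hence every item $a$ satisfies

$$\sum_{j:\,a\in S_j}\frac1{|S_j|}\le4. \tag{B.6}$$

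**An exponential inequality.** Fix a second order $\sigma'$. Let $z_a^k$ be the probe used for item $a$ under $\sigma'$, evaluated at $Y^k$. Define

$$\alpha_{k,j}=d_k\big(p^{S_j}_{\sigma(j)}(Y^k),z^k_{\sigma(j)}\big),\qquad\bar\alpha_{k,j}=\frac1{|S_j|}\sum_{a\in S_j}d_k\big(p_a^{S_j}(Y^k),z_a^k\big),$$

and $F_k=\sum_j(\alpha_{k,j}-2\bar\alpha_{k,j})$. We claim that, for fixed $Y$ and $\sigma'$,

$$\mathbb E_\sigma e^{F_k/2}\le1. \tag{B.7}$$

Consider the epochs of one parity. Reveal the unordered set of items in each of their spans. Then reveal $\sigma(j)$ for the rounds of these epochs, in decreasing order of $j$.

Just before $\sigma(j)$ is revealed, the set $S_j$, the value $\bar\alpha_{k,j}$ and all terms of later rounds in these epochs are known. The revealed information is unchanged by permuting the positions in $I_j$, so $\sigma(j)$ is conditionally uniform on $S_j$. As $e^\alpha\le1+2\alpha$ on $[0,1]$, the conditional expectation of $e^{\alpha_{k,j}-2\bar\alpha_{k,j}}$ is at most one.

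The product of these factors over one parity therefore has expectation at most one. The Cauchy–Schwarz inequality combines the two parities and proves (B.7).

**Change of measure.** Put $Z_k=\mathbb E_{Q^{\sigma'}}e^{F_k/2}$. This quantity depends on neither $v$ nor $g$. By (B.7) and Jensen's inequality, $\mathbb E_\sigma\log Z_k\le0$.

Now fix $\sigma$ and any $v\in[-D,D]^n$, and set

$$A=\sum_{k,j}r_k\mathbb E_{P_v}\alpha_{k,j},\qquad\bar A=\sum_{k,j}r_k\mathbb E_{P_v}\bar\alpha_{k,j}.$$

Apply (B.1) to $F_k/2$, which depends on $Y$ only through $Y^k$. With (4.3) for the order $\sigma'$, this gives

$$A\le2\bar A+40\,\mathcal E^{\sigma'}(v)+2\sum_kr_k\log Z_k.$$

The inequality $d_k(y,y')\le2d_k(y,z)+2d_k(z,y')$, together with (B.6), gives

$$\mathcal E^\sigma(v)\le2A+2\mathcal E^{\sigma'}(v),\qquad\bar A\le2\bar{\mathcal E}^\sigma(v)+8\mathcal E^{\sigma'}(v).$$

Combining these three estimates,

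$$\mathcal E^\sigma(v)\le8\bar{\mathcal E}^\sigma(v)+114\,\mathcal E^{\sigma'}(v)+4\sum_kr_k\log Z_k. \tag{B.8}$$

**Averaging.** Keep $\sigma$ and $v$ fixed, and average over $\kappa$ and a uniform $\sigma'$. By (4.4) and $B_S\ge0$,

$$\mathbb E_\kappa\bar{\mathcal E}^\sigma(v)\le7\sum_m\frac{B_{\sigma(J_m)}(v)+B_{\sigma(J'_m)}(v)}m.$$

Together with (B.5), this also gives

$$\mathbb E_{\kappa,\sigma'}\mathcal E^{\sigma'}(v)\le14\sum_m\frac1m\,\mathbb E_{S\text{ uniform},\,|S|=m}B_S(v).$$

Insert these bounds and (B.8) into (4.2). Since $131\cdot114\cdot14\cdot3<10^6$, the proposition holds with

$$\zeta(\sigma)=\delta+524\,\mathbb E_{\kappa,\sigma'}\sum_kr_k\log Z_k.\qquad\square$$

## B.3 Proof of Theorem 4.3

**One task.** The functions $c_{t,S}$ defined in Step 1 are centred. They are determined by the earlier tasks and by $X_t$, so they are fixed before $\sigma_t$ is drawn. Proposition 4.2 applies conditionally and gives a remainder $\zeta_t$ with $\mathbb E\zeta_t\le\delta2^{-t}$.

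Let $\Gamma_t(v,q)$ be the expression in braces in Step 3. By (3.1), Proposition 4.2 states that

$$\max_v\min_q\Gamma_t(v,q)\le\zeta_t.$$

The function $\Gamma_t$ is affine in each argument, and both arguments range over compact polytopes. By the minimax theorem, the laws chosen in Step 3 satisfy

$$\sum_ag_{t,a}(\hat y_{t,a}-v_a)\le\sum_m\frac Cm\,\mathbb E_{S,\epsilon}\Big[\sum_{a\in S}\epsilon_av_a-c_{t,S}(\epsilon)\Big]+\zeta_t \tag{B.9}$$

for all $v\in[-D,D]^n$.

**Summing over tasks.** For each $m$, draw the synthetic tasks of Step 4 and run $A_m$ on them. These draws do not affect the causal play, because Algorithm 2 uses only their laws. Conditionally on the whole causal play, they are independent across tasks, and the history before task $t$ has the law $\Pi_m$ used in that task.

By Step 1, the inner expectation in (B.9), evaluated at row $t$ of $v$, is thus the conditional expected regret of $A_m$ on synthetic task $t$. Sum (B.9) over $t$ and use convexity of the losses. For all arrays $v$ simultaneously,

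$$\mathrm{Reg}(v)\le\sum_m\frac Cm\,\mathbb E\big[\mathrm{Reg}_{A_m}(v)\mid\text{causal play}\big]+\sum_t\zeta_t.$$

Substituting the chosen comparator and taking expectations gives the stated inequality.

**The synthetic plays are legal.** Condition on $X_t$ and on all real and synthetic variables of earlier tasks. Since $\sigma_t$ is uniform, a set drawn from $\nu_m^{\sigma_t}$ is marginally a uniform $m$-element set. The synthetic permutation $\tilde\sigma_t$ is therefore uniform.

An adversary in game $m$ can generate this play as follows. It obtains $X_t$ by simulating the original adversary and Algorithm 2. Once the game has drawn $\tilde\sigma_t$, it draws $\sigma_t$ from its conditional law. It then completes the simulated task and draws the signs from $q_S$, where $S$ consists of the first $m$ items of $\tilde\sigma_t$. All these choices have finite support. □

## B.4 Proof of Corollary 4.5

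In game $n$, let the adversary use independent uniform signs and choose lists that nearly attain the successive suprema in $\mathfrak R_n$. Every learner has expected loss zero. Hence $W_n\ge\mathfrak R_n$.

Next we construct $A_m$. Let $\Psi_t$ be the value of the expression defining $\mathfrak R_m$ once the first $t$ lists and sign vectors are fixed to the scored inputs and signs of the play. In task $t$, predict

$$\hat y_j=\mathbb E[\epsilon_j\Psi_t\mid\epsilon_1,\dots,\epsilon_{j-1}],$$

where the expectation is over uniform signs for the remaining rounds of that task. The terms $\epsilon_j\hat y_j$ are the martingale increments of $\Psi_t$. Therefore

$$\sum_j\epsilon_j\hat y_j=\Psi_t-\mathbb E_{\epsilon}\Psi_t\ge\Psi_t-\Psi_{t-1}.$$

Summing over tasks shows that the regret against sign losses is at most $\Psi_0=\mathfrak R_m$. Theorem 4.3 gives $V\le C\sum_m\mathfrak R_m/m$.

To compare the complexities, take a list-choosing strategy for $\mathfrak R_m$. Repeat each input $k=\lfloor n/m\rfloor$ times and pad the list arbitrarily to length $n$. Report to the strategy the sign of each group's sum, breaking ties by the group's first sign. The reported signs are independent and uniform.

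Given these signs, each group sum has mean equal to its reported sign times $\mathbb E|\epsilon_1+\dots+\epsilon_k|$, which is at least $\sqrt{k/2}$ by Khintchine's inequality. The padding signs have mean zero. Jensen's inequality gives

$$\mathfrak R_n\ge\sqrt{k/2}\,\mathfrak R_m\ge\tfrac12\sqrt{n/m}\,\mathfrak R_m.$$

Hence $\sum_m\mathfrak R_m/m\le4\mathfrak R_n$. □

## B.5 Proof of Theorem 4.6

For $S=[t]\times[i]$, run $A_{t,i}$ on the block after permuting its rows and columns, with the sign $\epsilon_a$ attached to cell $a$. Let $c_S(\epsilon)$ be the average of $\sum_{a\in S}\epsilon_a\hat y_a$ over all these permutations.

This function is centred. A maximum of averages is at most the average of the maxima, so exchangeability gives $\mathbb EB_S(v)\le\mathbb E\mathcal B_{t,i}$.

Run Algorithm 1 once, over all $nT$ rounds, using the probe $p^S_{(t,i)}$ in round $(t,i)$. This is causal, since every other cell of $S$ belongs to an earlier round.

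The construction of $c_S$ and of its probes commutes with row and column permutations. These permutations act transitively on $S$ and preserve the law of the block. Thus all the variables $\mathbb E_\kappa\mathrm{err}_a^S(v)$, $a\in S$, have the same expectation. By (4.4), it is at most $7\,\mathbb E\mathcal B_{t,i}/(ti)$.

Inequality (4.2) holds for every sequence of subgradients, and $131\cdot7=917$. □

# Appendix C. Proofs of the statements in Chapter 5

## C.1 Proof of Proposition 5.1

In block $(t,q)$, write $w_t=M\Phi_{t,q}+(w_t-M\Phi_{t,q})$. The linear regret splits between the matrix copy and the vector copies. Proposition 3.2 gives, for every play,

$$\mathrm{Reg}(v)\le\sqrt{nT}\big(1+4\Lambda(\beta)\big)+\sum_{t,q}\Big[1+4\Lambda\big(2^{q/2}\|w_t-M\Phi_{t,q}\|\big)\Big].$$

Put $\rho_t=\|w_t-M\Phi(X_t)\|$ and $U_{t,q}=2^{q/2}\|\Phi_{t,q}-\Phi(X_t)\|$. Since $\Lambda$ is increasing and $\Lambda(2z)\le3\Lambda(z)$,

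$$\Lambda\big(2^{q/2}\|w_t-M\Phi_{t,q}\|\big)\le3\Lambda(2^{q/2}\rho_t)+3\Lambda(\beta U_{t,q}).$$

As $\Lambda(\lambda z)\le\lambda\Lambda(z)$ for $0\le\lambda\le1$, we have $\sum_q\Lambda(2^{q/2}\rho_t)\le4\Lambda(\sqrt n\rho_t)$.

The variance formula for sampling without replacement gives $\mathbb EU_{t,q}^2\le1$. By the Cauchy–Schwarz and Jensen inequalities,

$$\mathbb E\Lambda(\beta U_{t,q})\le\beta\sqrt{\mathbb EU_{t,q}^2}\,\sqrt{\mathbb E\log(1+6\beta U_{t,q})}\le\Lambda(\beta).$$

Each task has at most $\log_2(2n)$ blocks, which completes the proof. □

## C.2 Proof of Theorem 5.2

**Upper bounds.** In game $n$, use only the matrix copy, with the exact $\Phi(X_t)$. Its regret is at most $7\sqrt{nT}$. For the shuffled causal game, apply Proposition 5.1 with $w_t=M\Phi(X_t)$. For adversarial order, run $\mathrm{CB}(n,\sqrt n)$ separately on each task. Since $\|M\Phi(X_t)\|\le1$, this costs at most $7T\sqrt n$.

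In game $m$, use one block per task, with the feature mean of the $m$ inputs shown. Take $\mathrm{CB}(mT,\sqrt{mT})$ as the matrix copy and $\mathrm{CB}(m,1)$ as the vector copy. The argument of Appendix C.1 gives $W_m\lesssim\sqrt{mT}+T$.

**Lower bounds.** Let $\mathcal X=\{\pm1\}$ and $\phi(x)=x$. The comparator predicts $M\bar x_tx$, where $\bar x_t$ is the mean input of task $t$ and $|M|\le1$.

*Look-ahead.* Take all inputs equal to $1$ and use independent uniform sign losses. Then

$$V\ge W_n\ge\mathbb E\Big|\sum_{t,a}\epsilon_{t,a}\Big|\ge\sqrt{nT/2}.$$

*Shuffled tasks.* Independently for each task, draw $\mu$ uniformly from $[-1,1]$. Given $\mu$, draw all $x_a,y_a\in\{\pm1\}$ independently with mean $\mu$. Use the losses $\ell_a(\hat y)=H(x_a\hat y-y_a)$, where $H(z)=z^2/4$ for $|z|\le2$ and $H(z)=|z|-1$ otherwise. These losses are convex and 1-Lipschitz, and the resulting law of inputs and losses has finite support.

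Clipping $w=x_a\hat y$ to $[-1,1]$ can only lower the loss. If $w\in[-1,1]$ is independent of $y_a$ given $\mu$, its expected loss is

$$\tfrac14\,\mathbb E\big[(w-\mu)^2+1-\mu^2\big].$$

Under the uniform prior, the minimum mean squared error for $\mu$ from $k$ such signs is the expected posterior variance, $2/(3(k+2))$. In round $j$ the learner has observed $k=2j-1$ signs. The comparator $M=1$ has $\mathbb E(\bar x-\mu)^2=2/(3n)$. The expected regret per task is therefore at least

$$\frac16\Big(\sum_{j=1}^n\frac1{2j+1}-1\Big)\ge\frac{\log n-3}{12}.$$

To cover small $n\ge2$, draw independent uniform inputs. Let $x$ and $x'$ be the first two presented. Use the loss $-xx'\hat y$ in round one and zero loss afterwards. The learner has expected loss $0$ and the comparator $M=1$ has expected loss $-1/n$. Thus $V\ge T/n$. Together, these bounds give $V\gtrsim\sqrt{nT}+T\log n$.

*Adversarial order.* In each task, begin with $k=\lfloor n/2\rfloor$ inputs equal to $1$, carrying independent uniform sign losses whose signs have sum $\Sigma$. Let the remaining inputs equal $\operatorname{sgn}\Sigma$, with ties broken arbitrarily, and give them zero loss. The expected regret against $M=1$ is

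$$\mathbb E[\bar x\,\Sigma]=\frac{n-k}n\,\mathbb E|\Sigma|\ge\tfrac12\sqrt{k/2}\gtrsim\sqrt n$$

per task. □
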